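\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\dist}{dist}

\title{Spatial Mixing and Block Scan Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

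\begin{document}
\maketitle

\begin{abstract}
A block scan updates a list of blocks of a spin system in a fixed order, resampling each block from its conditional distribution. On an $n$-vertex box of $\Z^d$, strong spatial mixing (SSM) on boxes is known to give optimal mixing when arbitrary blocks are updated in random order, and when single sites are updated in an arbitrary fixed order. We show that this fails when the blocks and the order are both arbitrary. We construct a nearest-neighbor Ising model on $\Z^2$, with periodic fields and periodic couplings of both signs, that has SSM on boxes. For this model we find three overlapping blocks that mix in $O(\log n)$ steps in random order, but need $\Omega(n^{1/7})$ sweeps in every cyclic order, although the relaxation time is $O(1)$. With finite-range multi-spin interactions the blocks can be made disjoint. Moreover, for any rule that orders the updates using at most $\frac17\log_2 n$ random bits, the blocks can be chosen so that the rule is slow.

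We also prove two upper bounds for finite-range systems without hard constraints. They apply to every scan in which each vertex lies in at most $m$ blocks, whatever the number, shapes and order of the blocks. Under SSM on boxes, skipping each update independently with a fixed probability restores $O(\log n)$ mixing for bounded $m$. Under SSM on regions of every shape, the scan mixes in $O(m\log n)$ sweeps with no skipping.
\end{abstract}

\section{Introduction}

A \emph{spin system} gives each vertex of a graph one of finitely many values, according to a Gibbs distribution $\mu$ with local interactions. On the lattice $\Z^d$, the standard way to say that such a system is weakly dependent is \emph{strong spatial mixing (SSM)}: the effect of changing one boundary spin of a box decays exponentially with distance. (Precise definitions are in Section~\ref{sec:background}.) A classical theorem states that under SSM the Glauber dynamics, which resamples one random spin per step, mixes on an $n$-vertex box in $O(n\log n)$ steps \cite{SZ,MO,Cesi}.

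Blanca, Caputo, Sinclair and Vigoda \cite{BCSV} asked what SSM implies for \emph{non-local} chains, which may change most of the configuration at once. Besides the Swendsen--Wang dynamics, they treated two ways of generalizing the Glauber dynamics. The first replaces single sites by $r$ blocks of arbitrary shape, still chosen at random; here they bounded the relaxation time by $O(r)$. The second keeps single sites but visits them in an arbitrary fixed order; here they obtained a nearly logarithmic mixing time for monotone systems.

All three results have since been brought to their expected form. The Swendsen--Wang dynamics mixes in $O(\log n)$ steps \cite{BCPSV}. Caputo and Parisi \cite{CP} proved that arbitrary blocks in random order mix in $O(r\log n)$ steps. Blanca and Rafid \cite{BR}, following work on monotone systems in \cite{BZ}, proved that single sites in any order mix in $O(\log n)$ sweeps. So under SSM the shape of the blocks does not matter, and neither does the order of the updates.

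This paper is about varying both at once. Given blocks $A_1,\dots,A_r$ that cover the vertex set $V$, a \emph{sweep} of the \emph{block scan} resamples $A_1$ from its conditional distribution, then $A_2$, and so on. This is the blocked Gibbs sampler of statistics. Pedersen \cite{Ped} proved that it mixes rapidly under a Dobrushin-type condition on the blocks. General comparisons with the random order \cite{GM,KJQ} concern the spectral gap, and under SSM they give a mixing time of $O(n)$ even when $r$ is constant. It is natural to expect that the truth is $O(\log n)$. Our main result is that it is not.

\begin{theorem}\label{thm:main}
There is a nearest-neighbor Ising model on $\Z^2$, with finite periodic couplings and fields, that has SSM on boxes and the following property. For every sufficiently large square $V$ with $n$ vertices and every boundary condition, there are three overlapping blocks covering $V$ such that:
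\begin{enumerate}
\item[(i)] when a uniformly random block is updated at each step, the mixing time is $O(\log n)$;
\item[(ii)] for each of the six orderings of the blocks, the block scan has relaxation time $O(1)$ and mixing time $\Omega(n^{1/7})$.
\end{enumerate}
The same holds with three disjoint blocks for a two-spin system on $\Z^2$ with periodic, finite-range, multi-spin interactions.
\end{theorem}

\noindent
Three is the smallest possible number of blocks, since under SSM every scan of two blocks mixes in $O(\log n)$ sweeps (Corollary~\ref{cor:random}). Both models can be made translation invariant by enlarging the set of spins (Remark~\ref{rem:ti}).

It was known that the scan order can matter for some distributions \cite{HDMR}, and Pedersen \cite{Ped} gave a non-mixing scan built from moves that are not heat-bath updates. The point of Theorem~\ref{thm:main} is that the slowdown occurs for heat-bath updates of a fixed lattice system with SSM, where the chains discussed above are optimal. The theorem also shows that under SSM a constant relaxation time need not come with a polylogarithmic mixing time. Finally, it gives a quantitative failure of the censoring inequality of Peres and Winkler \cite{PW} for non-monotone systems; Holroyd \cite{Hol} found the first examples of such failure. Our slow scan is obtained from a single-site scan by inserting three extra block updates into each sweep, and these raise the mixing time from $O(\log n)$ to $\Omega(n^{1/7})$.

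The slowdown is not caused by the cyclic order in particular. A \emph{schedule} is an infinite sequence in $\{1,2,3\}$, which specifies the block to be updated at each step.

\begin{theorem}\label{thm:schedules}
Take either model of Theorem~\ref{thm:main} on a sufficiently large $n$-vertex square $V$, with any boundary condition, and take any family of at most $n^{1/7}$ schedules. There are three blocks covering $V$ (disjoint for the second model), a configuration $\omega$, and an event $W$ with $\mu(W)\le 1/n$, with the following property. Under each schedule in the family, and at each time $t\le n^{1/7}$, the chain started from $\omega$ is in $W$ with probability at least $1-1/n$.
\end{theorem}

\noindent
The family may include the reversible scan $1,2,3,3,2,1,\dots$. It may also consist of all the outcomes of a rule that generates a schedule from at most $\frac17\log_2 n$ random bits. Thus a rule that mixes in $O(\log n)$ steps for every choice of three blocks needs $\Omega(\log n)$ random bits. The random order shows that $O(\log n)$ bits are enough.

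Our remaining results give two ways to recover optimal mixing. The \emph{overlap} of a list of blocks is the largest number of them that contain a common vertex. The \emph{$\varepsilon$-lazy} block scan skips each block update independently with probability $\varepsilon$.

\begin{theorem}\label{thm:lazy}
Consider a periodic finite-range system on $\Z^d$, without hard constraints, in which each site interacts with at most $\Delta$ others. If it has SSM on boxes, then for $0<\varepsilon\le1/2$ every $\varepsilon$-lazy block scan of overlap $m$ on an $n$-vertex box mixes in $O(\varepsilon^{-\Delta m}\log n)$ sweeps. The implied constant depends only on the system.
\end{theorem}

\noindent
The bound does not involve the number of blocks, their shapes or their order. The dependence on $m$ must be exponential: Remark~\ref{rem:lazy} gives a lower bound of order $\min\{\varepsilon^{-m},n^{1/7}\}$. The theorem applies, for example, to the ferromagnetic Potts model on squares of $\Z^2$ at all temperatures above the critical one, where SSM is known (see \cite{BCSV,BR}).

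The second way is to strengthen the hypothesis. SSM can be required on boxes only, or on finite regions of every shape. The two conditions are not equivalent \cite{MO}, but the weaker one suffices for all the results of \cite{BCSV,BCPSV,CP,BR} quoted above. Block scans tell them apart.

\begin{theorem}\label{thm:shapes}
Consider a periodic finite-range system on $\Z^d$ without hard constraints. If it has SSM on all shapes, then every block scan of overlap $m$ on an $n$-vertex region mixes in $O(m\log n)$ sweeps. The implied constant depends only on the system.
\end{theorem}

\noindent
We prove this on general bounded-degree graphs, with hard constraints allowed (Theorem~\ref{thm:general}). That version covers, for instance, the hard-core model below the tree uniqueness threshold. It extends the $O(\log n)$ bound of \cite{BR} from single sites to arbitrary blocks.

Three questions remain open. For three blocks, the worst-case mixing time under SSM lies between $n^{1/7}$ and $n$, and we do not know the exponent. We do not know whether an example can have nearest-neighbor interactions and disjoint blocks at the same time. Nor do we know whether one exists with the same symmetric potential on every edge, which is the setting of \cite{BCSV}.

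Section~\ref{sec:background} collects definitions and standard facts. Section~\ref{sec:slow} constructs the two models and proves Theorem~\ref{thm:schedules}. Section~\ref{sec:shapes} proves Theorem~\ref{thm:shapes}. Section~\ref{sec:lazy} completes the proof of Theorem~\ref{thm:main} and proves Theorem~\ref{thm:lazy}.

\subsection{Overview of Techniques}

Both models simulate the distribution proportional to $\exp(\beta\sum_{e=uv}\sigma_u\tau_e\sigma_v)$, which has a sign $\sigma_v$ at each vertex and a sign $\tau_e$ on each edge. The products $\sigma_u\tau_e\sigma_v$ are independent, so there are no long-range correlations. Given $\tau$, however, $\sigma$ is a random-bond Ising model on the Nishimori line \cite{Nis}, which is ordered when $\beta$ is large \cite{HM,DKLP}. A block that leaves $\tau$ frozen therefore sees long-range order.

We start the chain with a domain wall in $\sigma$. Resampling the $\tau$'s on the wall would erase it, and every $\tau_e$ is resampled in every sweep. We choose the blocks so that each update moves the wall to a slightly cheaper position, just before its old position is resampled. A random order soon hits the wall, but the prescribed order misses it for polynomially many steps. Powell's example \cite{Pow} of non-convergence for cyclic coordinate descent in three variables is an analogue in optimization.

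The main step is to show that each move produces the intended distribution up to a polynomially small error, although the couplings are random and are redrawn as the chain runs. We combine a Peierls estimate, an exchange of disagreement clusters in the manner of van den Berg \cite{vdB}, and concentration of the free energy of the wall.

The upper bounds follow the outline of the detectability lemma \cite{AAV} and of \cite{BR}: the entropy that is left at a vertex is charged to updates next to it. With large blocks, one update is next to many vertices and must not be charged for each of them. For Theorem~\ref{thm:shapes} we split its cost among these vertices using Gaussian concentration inside the block. For Theorem~\ref{thm:lazy} nothing is known about the inside of a block. There we treat a whole independent set at once, and group its vertices by the number of neighboring updates that precede their own.

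\section{Background}\label{sec:background}

\subsection{Spin systems}

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $\Delta$. A \emph{spin system} on $G$ is a distribution $\mu$ on $\{1,\dots,q\}^V$ proportional to a product of nonnegative factors, each depending on the spins of a clique. It has \emph{no hard constraints} if all factors are positive. It is \emph{$b$-marginally bounded} if, given any feasible configuration on any set of vertices, each value at each other vertex has conditional probability either $0$ or at least $b$. We write $\partial A$ for the set of vertices outside $A$ with a neighbor in $A$. Two sets are \emph{separated} if they are disjoint and no edge joins them.

A \emph{lattice system} is given by a Hamiltonian $\mathcal H$ on $\Z^d$ that is periodic and is a sum of finite terms of bounded range. For a finite set $\Lambda$ and a configuration $\psi$ outside it, $\mu_\Lambda^\psi$ is the distribution on $\Lambda$ proportional to $e^{-\mathcal H}$. This is a spin system on the graph that joins two sites when they appear in a common term. It has no hard constraints, and $\Delta$ and $b$ can be taken to depend only on $\mathcal H$.

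\subsection{Block scans and mixing times}

Let $K_A$ be the transition matrix of the heat-bath update of $A\subseteq V$. On functions, $K_A$ is the conditional expectation given the spins outside $A$, so it is an orthogonal projection in $L^2(\mu)$. If the current state has density $f$ with respect to $\mu$, then after the update it has density $K_Af$. If $A\subseteq B$ then $K_AK_B=K_BK_A=K_B$. If $A$ and $B$ are separated then $K_AK_B=K_BK_A=K_{A\cup B}$.

The block scan has transition matrix $K_{A_1}\cdots K_{A_r}$. Its $\varepsilon$-lazy version uses $P_A=\varepsilon I+(1-\varepsilon)K_A$ in place of $K_A$. The \emph{mixing time} is the number of steps after which the distribution is within total variation distance $1/4$ of $\mu$ from every starting state; for a scan, a step is a sweep. The \emph{relaxation time} is $1/(1-s)$, where $s$ is the norm of the transition matrix on mean-zero functions in $L^2(\mu)$. This agrees with the definition by multiplicative reversibilization used in \cite{BCSV}.

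\subsection{Strong spatial mixing}

A \emph{box} is a product of finite intervals of $\Z$, and $\dist$ denotes $\ell^1$ distance.

\begin{dfn}
A lattice system has \emph{SSM on boxes} if there are $a,C_0>0$ such that the following holds for every box $\Lambda$, every $B\subseteq\Lambda$, and all $\psi,\psi'$ that differ at a single site $u\notin\Lambda$. The marginals of $\mu_\Lambda^\psi$ and $\mu_\Lambda^{\psi'}$ on $B$ are within total variation distance $C_0e^{-a\dist(u,B)}$. The system has \emph{SSM on all shapes} if this holds for every finite set $\Lambda$.
\end{dfn}

\noindent
In \cite{BCSV} the condition is stated for cubes. Our examples satisfy it for all boxes, and so for cubes.

\subsection{Analytic tools}

For $f\ge0$ let $\Ent f=\mu(f\log f)-\mu(f)\log\mu(f)$, and let
\[
\Ent_Af=\Ent f-\Ent(K_Af).
\]
Thus $\Ent_Af$ is the average entropy of $f$ under the conditional distributions on $A$. The functional $\Ent$ is convex, and no $K_A$ or $P_A$ increases it. We use the following standard properties:
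\begin{align}
&\Ent_Bf=\Ent_Af+\Ent_B(K_Af) &&\text{if }A\subseteq B,\label{eq:nested}\\
&\Ent_{A\cup B}f=\Ent_Bf+\Ent_A(K_Bf),\qquad \Ent_A(K_Bf)\le\Ent_Af &&\text{if $A,B$ are separated}.\label{eq:separated}
\end{align}
The identities are immediate. The inequality holds because $\Ent_Af$ is the relative entropy of $f\mu$ with respect to $(K_Af)\mu$, and $K_B$ commutes with $K_A$.

Suppose that each step of a chain multiplies the entropy of every density by at most $1-\delta$. A point mass has entropy at most $n\log(1/b)$, so Pinsker's inequality bounds the mixing time by $O(\delta^{-1}\log n)$ for fixed $b$.

We say that $\mu$ satisfies $\mathrm{AT}(C)$, or \emph{approximate tensorization} with constant $C\ge1$, if $\Ent f\le C\sum_{v}\Ent_vf$ for all $f\ge0$. A distribution $\pi$ whose positive atoms are at least $b$ satisfies $\Ent_\pi f\le b^{-1}\Var_\pi\sqrt f$ \cite[Appendix]{DSC}. So for a $b$-marginally bounded system, $\mathrm{AT}(C)$ gives the logarithmic Sobolev inequality
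\begin{equation}\label{eq:lsi}
\Ent f\le \frac Cb\sum_{v}a_v(f)^2,\qquad\text{where}\quad a_v(f)=\big\|\sqrt f-K_v\sqrt f\big\|_{L^2(\mu)} .
\end{equation}

\begin{fact}[\cite{SZ,MO,Cesi}; see also {\cite[Theorem 1.12]{BR}}]\label{fact:at}
If a lattice system has SSM on boxes, there is a constant $C$ such that $\mu_\Lambda^\psi$ satisfies $\mathrm{AT}(C)$ for all boxes $\Lambda$ and all $\psi$. If it has SSM on all shapes, the same holds for all finite $\Lambda$.
\end{fact}

\noindent
This is usually stated for translation-invariant systems. The periodic case follows by superposing independent copies of all the translates of the system, and applying the result to functions of one copy.

\section{SSM and slow block scans}\label{sec:slow}

In this section we prove Theorem~\ref{thm:schedules}. Throughout, $\beta=6$, $\lambda=e^{-2\beta}=e^{-12}$ and $p=\lambda/(1+\lambda)$.

\subsection{The two models}

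For a finite subgraph $H$ of $\Z^2$, let $\cZ_H$ be the set of $\pm1$ variables $\sigma_v$, $v\in V(H)$, and $\tau_e$, $e\in E(H)$. Let $\pi_H$ be the distribution on these variables given by
\[
\pi_H(\sigma,\tau)\propto\exp\Big(\beta\sum_{e=uv\in E(H)}\sigma_u\tau_e\sigma_v\Big).
\]
Our two lattice systems are two ways to realize this interaction. In each, the spins associated with an edge $e$ form the \emph{gadget} of $e$.

\bigskip\noindent
\textbf{Model I (nearest-neighbor Ising model).}
Place $\sigma_v$ at the site $6v$. For a horizontal edge $e=uv$, the gadget consists of the eleven sites between $\sigma_u$ and $\sigma_v$ in the following picture:
\[
\begin{array}{ccccccc}
 & & \circ & \tau_e & \circ & & \\
\sigma_u & \circ & x & z & y & \circ & \sigma_v\\
 & & \circ & \circ & \circ & &
\end{array}
\]
Vertical gadgets are obtained by exchanging the coordinates. Distinct gadgets are disjoint. All couplings and fields not mentioned below are zero.

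Give $z$ the coupling $J>0$ to each of $x,y,\tau_e$, and the field $-J$. Summing over $z$ gives the weight $2\cosh(J(x+y+\tau_e-1))$. The logarithm of this weight is a symmetric function of three signs, so it equals
\[
\kappa_0+\kappa_1(x+y+\tau_e)+\kappa_2(xy+x\tau_e+y\tau_e)+\kappa_3\,xy\tau_e,
\qquad \kappa_3=\tfrac18\big(4\log\cosh2J-\log\cosh4J\big).
\]
The coefficient $\kappa_3$ vanishes at $J=0$ and tends to infinity with $J$. Choose $J$ so that $\tanh^3\kappa_3=\tanh\beta$, and put the field $-\kappa_1$ on each of $x,y,\tau_e$.

Summing over the interior spins of a path with couplings $J_i$ leaves a coupling $J'$ between its ends, where $\tanh J'=\prod_i\tanh J_i$. Any real $J'$ can be obtained in this way. The sites marked $\circ$ are the interior sites of five paths. Use the three paths around $z$ to give each pair among $x,y,\tau_e$ the coupling $-\kappa_2$. Use the other two to give the pairs $\sigma_u,x$ and $y,\sigma_v$ the coupling $\kappa_3$. With $t=\tanh\kappa_3$, the sum over all spins of the gadget other than $\tau_e$ is then proportional to
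\[
\sum_{x,y}(1+t\sigma_ux)(1+t\,xy\tau_e)(1+t\,y\sigma_v)=4(1+t^3\sigma_u\tau_e\sigma_v)\ \propto\ e^{\beta\sigma_u\tau_e\sigma_v}.
\]

\bigskip\noindent
\textbf{Model II (multi-spin model).}
Divide $\Z^2$ into the cells $3v+\{0,1,2\}^2$, with a $\pm1$ spin at each site. Define $\sigma_v$, $\tau_{\{v,v+(1,0)\}}$ and $\tau_{\{v,v+(0,1)\}}$ to be the products of the spins in the three rows of the cell of $v$. We call the three spins in a row the \emph{shares} of the corresponding variable. The Hamiltonian is $-\beta\sum_{e=uv}\sigma_u\tau_e\sigma_v$, and the gadget of $e$ consists of the shares of $\tau_e$.

\bigskip
In both models, summing over all the spins of a gadget gives a constant that does not depend on the other spins. The next two lemmas rest on this property.

\begin{lemma}\label{lem:ssm}
Models I and II have SSM on boxes.
\end{lemma}

\begin{proof}
Call a site a \emph{hub} if it lies in no gadget. Group the Hamiltonian into one term per gadget. For some constant $R$, each term depends on a set of diameter at most $R$, consisting of the gadget and some hubs.

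Fix a box $\Lambda$, and $\psi,\psi'$ that differ only at $u$. Call a gadget \emph{inner} if it is contained in $\Lambda$. Summing over the inner gadgets deletes their terms, and each remaining term involves a site outside $\Lambda$. Let $\Gamma$ be the set of sites of $\Lambda$ that are within distance $R$ of the complement and lie in no inner gadget. We can sample $\mu_\Lambda^\psi$ in three stages. First sample $\Gamma$ according to the remaining terms. Then give the other hubs independent uniform spins. Finally, sample each inner gadget given its hubs.

Let $\Gamma_i=\{x\in\Gamma: iR\le\dist(x,u)<(i+1)R\}$. The set $\Gamma$ is covered by $4R$ horizontal and vertical lines, and each line contains at most $2R$ sites of $\Gamma_i$. So $|\Gamma_i|\le8R^2$. Reveal $\Gamma_0,\Gamma_1,\dots$ in turn under both boundary conditions. Whatever has been revealed, each configuration of $\Gamma_i$ has conditional probability at least a constant $\kappa>0$. The two copies can therefore be made to agree on $\Gamma_i$ with probability at least $\kappa$. No term involves both a site at distance less than $iR$ from $u$ and a site at distance at least $(i+1)R$. Hence, once the copies agree on some $\Gamma_i$ with $i\ge1$, they can be made to agree on all later layers.

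Use the same randomness for both copies in the last two stages. Then with probability at least $1-(1-\kappa)^i$ they agree at all sites at distance at least $(i+1)R$ from $u$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\mu=\mu_V^\psi$ for either model. Suppose that for every edge of $\Z^2$ that meets $V(H)$, its gadget and the spins of its endpoints lie in $V$. Then the marginal of $\mu$ on $\cZ_H$ is $\pi_H$. Moreover, given three sets $\mathcal A_1,\mathcal A_2,\mathcal A_3$ that cover $\cZ_H$, there are blocks $A_1,A_2,A_3$ covering $V$, disjoint in Model II, such that $K_{A_i}$ acts on $\cZ_H$ as the heat-bath update of $\mathcal A_i$ for $\pi_H$.
\end{lemma}

\begin{proof}
Sum over the gadgets of the edges that meet $V(H)$ but are not in $E(H)$. This gives a constant, and after that no term links the variables of $H$ with the rest of the system. The claim about the marginal follows.

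In Model I, let $A_i$ consist of all sites of $V$ except those that carry the variables in $\cZ_H\setminus\mathcal A_i$. The same summation then identifies the conditional distribution of $\mathcal A_i$.

In Model II, distribute the three shares of each variable in $\cZ_H$ among the blocks so that $A_i$ receives at least one share exactly when the variable belongs to $\mathcal A_i$. For every other variable whose shares lie in $V$, give one share to each block. Assign any remaining sites arbitrarily. Resampling a nonempty set of shares of a variable has the same effect as resampling the variable, because its two values are realized in equally many ways. So the same summation applies.
\end{proof}

\begin{remark}\label{rem:ti}
Superposing independent copies of the $36$ translates of Model I gives a translation-invariant nearest-neighbor system with $2^{36}$ spin values. Its edge potentials depend on the direction of the edge. It has SSM on boxes, and under block updates each copy evolves as it would alone. So Theorems~\ref{thm:main} and~\ref{thm:schedules} hold for it. The same applies to the nine translates of Model II.
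\end{remark}

\subsection{Proof of Theorem \ref{thm:schedules}}

Set
\[
L=\lfloor n^{1/3}\rfloor,\qquad T=\lceil L^{0.44}\rceil,\qquad w=\lceil4\log L\rceil .
\]
We assume that $n$ is large. In particular $T\ge n^{1/7}$ and $L>2w+1$.

\bigskip\noindent
\textbf{The graph.}
Let $H$ consist of $T+2$ copies $R_0,\dots,R_{T+1}$ of the $L\times L$ grid, placed side by side. Between $R_{j-1}$ and $R_j$ keep only the horizontal edges in rows $4,8,\dots,4\ell_j$, where $\ell_j\le L/8$ will be chosen later. We call these edges the \emph{links of neck $j$}. Let $N_j$ be the set of vertices in the last $w$ columns of $R_{j-1}$ and the first $w$ columns of $R_j$, for $1\le j\le T+1$. Put
\[
B_j=N_j\cup R_j\cup N_{j+1}\qquad(0\le j\le T+1),
\]
where $N_0=N_{T+2}=\emptyset$. For a vertex set $U$, let $E(U)$ be the set of edges of $H$ that meet $U$. The sets $E(N_j)$ are pairwise disjoint. So are $E(B_j)$ and $E(B_{j'})$ when $|j-j'|\ge2$.

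Define $\eta\in\F^{E(H)}$ by $(-1)^{\eta_e}=\sigma_u\tau_e\sigma_v$ for $e=uv$. Under $\pi_H$ the coordinates of $\eta$ are independent Bernoulli$(p)$ variables. Call their law $\rho$, so that $\rho(\eta)\propto\lambda^{|\eta|}$. We identify subsets with their indicator vectors over $\F$.

For $s\in\F^{V(H)}$ let $(\delta s)_{uv}=s_u+s_v$. Flipping $\sigma$ on the set $s$ adds $\delta s$ to $\eta$. Let $\cC_U=\{\delta s:s\subseteq U\}$, and let $Q_U$ be the kernel that resamples $\eta$ from $\rho$ conditioned on the coset $\eta+\cC_U$. The heat-bath update of $\sigma$ on $U$ acts on $\eta$ as $Q_U$. The heat-bath update of $\tau_e$ replaces $\eta_e$ by a fresh Bernoulli$(p)$ variable.

\bigskip\noindent
\textbf{The blocks.}
Fix a sequence $i_0,i_1,\dots,i_{T+1}$ in $\{1,2,3\}$ whose consecutive terms differ. Let $U_i$ be the union of the $B_j$ with $i_j=i$, and set
\[
\mathcal A_i=\{\sigma_v:v\in U_i\}\cup\{\tau_e:e\notin E(U_i)\}.
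\]
Each vertex lies in some $B_j$, and each edge meets at most two of the $B_j$. So the three sets $\mathcal A_i$ cover $\cZ_H$. The update of $\mathcal A_i$ acts on $\eta$ by independent operations on disjoint sets of edges. It applies $Q_{B_j}$ for each $j$ with $i_j=i$, and it redraws all other coordinates.

\bigskip\noindent
\textbf{The walls.}
Let $c_j\in\F^{E(H)}$ be the set of links of neck $j$. Note that
\begin{equation}\label{eq:homologous}
c_j+c_{j+1}=\delta R_j\in\cC_{B_j}\qquad(1\le j\le T).
\end{equation}
Let $\nu_j$ be the distribution obtained by drawing $\xi$ from $\rho$ and applying $Q_{N_j}$ to $\xi+c_j$. This describes a wall at neck $j$ that has relaxed locally. Its density with respect to $\rho$ is
\begin{equation}\label{eq:g}
g_j(\eta)=\frac{\rho(\eta+c_j+\cC_{N_j})}{\rho(\eta+\cC_{N_j})}
=\frac{\sum_{s\subseteq N_j}\lambda^{|\eta+c_j+\delta s|}}{\sum_{s\subseteq N_j}\lambda^{|\eta+\delta s|}} .
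\end{equation}
We call $F_j=-\log g_j$ the \emph{free energy} of the wall. It depends only on the coordinates in $E(N_j)$, it is constant on cosets of $\cC_{N_j}$, and $F_j(\eta+c_j)=-F_j(\eta)$.

The first of our two main lemmas says that the necks can be made successively cheaper. The second says that the wall then advances by one neck at each step.

\begin{lemma}\label{lem:energy}
There are $\ell_1,\dots,\ell_{T+1}\le L/8$ such that $\rho(F_j\le0)\le L^{-5}$ for $j\le T+1$, and $\rho(F_j-F_{j+1}<\sqrt L)\le2L^{-5}$ for $j\le T$.
\end{lemma}

\begin{lemma}\label{lem:step}
With this choice, $\tv{\nu_jQ_{B_j}-\nu_{j+1}}\le4L^{-5}$ for $1\le j\le T$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:schedules}]
Consider one schedule first. Since $K_A^2=K_A$, we may delete immediate repetitions from it. Let $i_1,\dots,i_T$ be the first $T$ terms that remain, extended arbitrarily if there are fewer. Add $i_0$ and $i_{T+1}$ so that consecutive terms differ, and define the sets $\mathcal A_i$ as above.

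Under $\nu_j$, the coordinates outside $E(B_j)$ are independent Bernoulli$(p)$ variables, independent of those inside. The update of $\mathcal A_{i_j}$ preserves this, so it takes $\nu_j$ to $\nu_jQ_{B_j}$. By Lemma~\ref{lem:step}, the chain started from $\nu_1$ is within $4tL^{-5}$ of $\nu_{t+1}$ after $t\le T$ steps. Also
\[
\nu_j(F_j<0)=\Pr[F_j(\xi+c_j)<0]=\rho(F_j>0)\ge1-L^{-5}.
\]
So at each time $t\le T$, some $F_j$ is negative with probability at least $1-(4T+1)L^{-5}$.

Now take a separate copy of this construction for each schedule in the family. There are at most $T$ copies, and we stack them vertically. Their union has width and height $O(TL)=O(n^{0.48})$, so it fits inside $V$ as Lemma~\ref{lem:transfer} requires. Let $\mathcal A_i$ be the union of the corresponding sets in all the copies, and take the blocks given by that lemma.

Let $W$ be the event that some $F_j$ is negative in some copy. Then $\mu(W)\le T(T+1)L^{-5}\le1/n$. Start from a random configuration in which $\eta$ has law $\nu_1$ in each copy. The probability of being outside $W$, summed over all schedules in the family and all $t\le T$, is at most $T(T+1)(4T+1)L^{-5}\le1/n$. The same bound therefore holds for some fixed starting configuration $\omega$.
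\end{proof}

\subsection{Proof of Lemma \ref{lem:energy}}

The mean of $F_j$ under $\rho$ depends on $j$ only through $\ell=\ell_j$. Call it $\Phi(\ell)$. Clearly $\Phi(0)=0$. Adding a link multiplies each term of the two sums in \eqref{eq:g} by $1$ or $\lambda$, so $|\Phi(\ell+1)-\Phi(\ell)|\le12$.

To bound $\Phi$ from below, note that it is the relative entropy of $\rho$ with respect to $\nu_j$. Each link lies in a row that contains $2w+1$ edges of $E(N_j)$, and these form a path with both ends outside $N_j$. The parity of $\eta$ along this path is unchanged by $\cC_{N_j}$ and is reversed by $c_j$. Put $\theta=(1-2p)^{2w+1}$. The $\ell$ parities are independent under both distributions. Each is odd with probability $(1-\theta)/2$ under $\rho$, and $(1+\theta)/2$ under $\nu_j$. Data processing and Pinsker's inequality give $\Phi(\ell)\ge2\ell\theta^2$. Since $p<10^{-5}$, for large $L$ we have
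\[
\theta^2\ge e^{-3p(4w+2)}\ge L^{-0.001},\qquad\text{and so}\qquad\Phi(\lfloor L/8\rfloor)\ge L^{0.99}.
\]
As $(T+1)L^{0.54}\le L^{0.99}$, we can choose each $\ell_j$ so that
\[
\big|\Phi(\ell_j)-(T+2-j)L^{0.54}\big|\le12 .
\]

The function $F_j$ depends on at most $5wL$ coordinates, and changing one of them changes $F_j$ by at most $24$. McDiarmid's bounded differences inequality \cite{McD} gives
\[
\rho\big(|F_j-\Phi(\ell_j)|\ge L^{0.54}/4\big)\le2\exp\big(-\Omega(L^{0.08}/w)\big)\le L^{-5}.
\]
Both claims follow, because $L^{0.54}/2-24\ge\sqrt L$. \qed

\subsection{Proof of Lemma \ref{lem:step}}

Fix $j$ with $1\le j\le T$. Draw $\xi$ from $\rho$. Given $\xi$, draw $s\subseteq B_j$ with probability proportional to $\lambda^{|\xi+c_{j+1}+\delta s|}$, and put
\[
\zeta=\xi+c_{j+1}+\delta s .
\]
By \eqref{eq:homologous}, the vectors $\xi+c_j$ and $\xi+c_{j+1}$ lie in the same coset of $\cC_{B_j}$. Also $\cC_{N_j}\subseteq\cC_{B_j}$. Hence $\zeta$ has law $\nu_jQ_{B_j}$.

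Call a subset of $B_j$ \emph{sparse} if, within each of the grids $R_{j-1},R_j,R_{j+1}$, each of its connected components lies in at most $w$ consecutive columns. Let $\cG_0$ be the event that $s$ is sparse, and $\cG_1$ the event that $s+R_j$ is sparse. Informally, the wall is at neck $j+1$ on $\cG_0$ and at neck $j$ on $\cG_1$.

\begin{lemma}\label{lem:peierls}
$\Pr[\cG_0\cup\cG_1]\ge1-L^{-5}$.
\end{lemma}

\begin{lemma}\label{lem:swap}
If $\cE$ is a union of cosets of $\cC_{N_{j+1}}$, then $\Pr[\zeta\in\cE,\ \cG_0]\le\nu_{j+1}(\cE)$. If $\cE$ is a union of cosets of $\cC_{N_j}$, then $\Pr[\zeta\in\cE,\ \cG_1]\le\nu_j(\cE)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
We first show that $\cG_1$ is unlikely. Let $h(\eta)=\rho(\eta+c_j+c_{j+1})/\rho(\eta)$. Since $E(N_j)$ and $E(N_{j+1})$ are disjoint, $Q_{N_j}Q_{N_{j+1}}h=g_jg_{j+1}$. By \eqref{eq:homologous}, $Q_{B_j}h=1$. The law of $\zeta$ is invariant under $Q_{B_j}$, and hence under $Q_{N_j}$ and $Q_{N_{j+1}}$. Therefore
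\[
\Ex[g_j(\zeta)g_{j+1}(\zeta)]=\Ex[h(\zeta)]=1 .
\]
Let $\cE=\{g_jg_{j+1}<e^{\sqrt L}\}$, which is a union of cosets of $\cC_{N_j}$. Markov's inequality gives $\Pr[\zeta\notin\cE]\le e^{-\sqrt L}$. At the point $\xi+c_j$, the product $g_jg_{j+1}$ equals $\exp(F_j(\xi)-F_{j+1}(\xi))$. So $\nu_j(\cE)\le2L^{-5}$ by Lemma~\ref{lem:energy}. Lemma~\ref{lem:swap} now gives $\Pr[\cG_1]\le2L^{-5}+e^{-\sqrt L}$, and Lemma~\ref{lem:peierls} gives $\Pr[\cG_0]\ge1-4L^{-5}$.

By Lemma~\ref{lem:swap} again, $\Pr[\zeta\in\cE']\le\nu_{j+1}(\cE')+4L^{-5}$ for every union $\cE'$ of cosets of $\cC_{N_{j+1}}$. The law of $\zeta$ and $\nu_{j+1}$ both have densities with respect to $\rho$ that are constant on these cosets. Their total variation distance is therefore attained on such a set.
\end{proof}

It remains to prove the two auxiliary lemmas.

\begin{proof}[Proof of Lemma \ref{lem:peierls}]
Let $R$ be one of the three grids. A \emph{contour} of $R$ is the set of edges between the two sides of a partition of $R$ into two nonempty connected sets. Every cut of $R$ is a disjoint union of contours. A contour is dual to a self-avoiding path or circuit, so there are at most $2(L+1)^23^k$ contours with $k$ edges.

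Let $\gamma$ be a contour with $k$ edges such that $\gamma\subseteq\delta s$ is possible. If $R=R_{j\pm1}$, then $s$ vanishes on the connected set $R\setminus B_j$, so this set lies on one side of $\gamma$. We claim that $\gamma$ has a side $U_\gamma\subseteq B_j$ that meets at most $k/4+1$ links and, if $k<L$, lies in at most $k$ consecutive columns.

If $k\ge L$, take any side contained in $B_j$. It meets at most $L/4$ links. If $k<L$, then some row and some column of $R$ contain no edge of $\gamma$. When $R=R_{j\pm1}$, choose the column in $R\setminus B_j$. The row and the column intersect, so they lie on the same side. Let $U_\gamma$ be the other side. Every row or column that meets $U_\gamma$ also meets its complement, and so contains an edge of $\gamma$. As $U_\gamma$ is connected, it lies in at most $k$ consecutive rows and $k$ consecutive columns. It misses a whole column, so it meets the links of at most one neck. These links are four rows apart, and the claim follows.

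Suppose that $\gamma\subseteq\delta s$. Replacing $s$ by $s+U_\gamma$ changes $\zeta$ on $\gamma$ from $\xi+1$ to $\xi$, and otherwise changes it on at most $k/4+1$ links. This map is injective, so
\[
\Pr[\gamma\subseteq\delta s\mid\xi]\le\min\big\{1,\ \lambda^{k-2|\xi\cap\gamma|-k/4-1}\big\}\le\lambda^{k/2-|\xi\cap\gamma|}\,\lambda^{-k/8-1/2}.
\]
Since $\Ex[\lambda^{1/2-\xi_e}]=2\sqrt{p(1-p)}\le2\lambda^{1/2}$, we get $\Pr[\gamma\subseteq\delta s]\le\lambda^{-1/2}(2\lambda^{3/8})^k$. Now $6\lambda^{3/8}<e^{-2}$. So the probability that $\delta s$ contains a contour with at least $w$ edges in one of the three grids is $O(L^2e^{-2w})$, which is at most $L^{-5}$.

Suppose that it contains none. In each grid $R$, write the cut $\delta s$ as a disjoint union of contours $\gamma$. Then $s+\sum_\gamma U_\gamma$ has no cut edges in $R$, so it is a constant $\alpha_R$ there. For $R=R_{j\pm1}$ this constant is $0$, as one sees on $R\setminus B_j$. Consider a connected component of $\{v\in R:s_v\ne\alpha_R\}$. None of its edges is in $\delta s$, so it lies inside or outside each $U_\gamma$. It lies inside at least one, and hence in at most $w$ consecutive columns. Thus $\cG_0$ holds if $\alpha_{R_j}=0$, and $\cG_1$ holds if $\alpha_{R_j}=1$.
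\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:swap}]
On $\cG_0$, write $s=s'+s''$, where $s'$ is the union of those components of $s$, taken within each grid, that contain an endpoint of a link of neck $j+1$. Since $s$ is sparse, $s'\subseteq N_{j+1}$.

Every edge of $\delta s''$ belongs to $\delta s$ and not to $c_{j+1}$. For an edge inside a grid, this holds because $s''$ is a union of components of $s$. No link of neck $j+1$ meets $s''$. No link of neck $j$ meets $s'$, so $\delta s''$ and $\delta s$ agree on these links. No other link meets $B_j$. It follows that $\xi$ and $\zeta$ differ on every edge of $\delta s''$.

Consider the involution $(\xi,s)\mapsto(\xi+\delta s'',s)$ of $\cG_0$. It sends $\zeta$ to $\zeta+\delta s''$, so it exchanges the values of $\xi$ and $\zeta$ on the edges of $\delta s''$. The probability of the pair $(\xi,s)$ is
\[
\frac{\rho(\xi)\rho(\zeta)}{\sum_{x\subseteq B_j}\rho(\xi+c_{j+1}+\delta x)} .
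\]
The exchange preserves the numerator, since $\rho$ is a product measure. It preserves the denominator, since $\delta s''\in\cC_{B_j}$. As $\zeta+\delta s''=\xi+c_{j+1}+\delta s'$ and $\delta s'\in\cC_{N_{j+1}}$, we obtain
\[
\Pr[\zeta\in\cE,\ \cG_0]=\Pr[\xi+c_{j+1}\in\cE,\ \cG_0]\le\Pr[\xi+c_{j+1}\in\cE]=\nu_{j+1}(\cE).
\]

For the second claim put $\tilde s=s+R_j$. By \eqref{eq:homologous}, $\zeta=\xi+c_j+\delta\tilde s$, and given $\xi$ the set $\tilde s$ has probability proportional to $\lambda^{|\xi+c_j+\delta\tilde s|}$. The same argument applies with the two necks interchanged.
\end{proof}

\section{SSM on all shapes and general block scans}\label{sec:shapes}

In this section we prove the following theorem, in which hard constraints are allowed. Given $f_0\ge0$, write $f_t=K_{A_t}f_{t-1}$ for $1\le t\le r$.

\begin{theorem}\label{thm:general}
Let $\mu$ be a $b$-marginally bounded spin system on a graph of maximum degree at most $\Delta$, and let $A_1,\dots,A_r$ cover $V$ with overlap $m$. Suppose that $\mathrm{AT}(C)$ holds for $\mu$, and for the conditional distribution on each block given each feasible configuration outside it. Then
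\[
\Ent f_r\le4C^2\Delta^3b^{-\Delta-2}\,m\,(\Ent f_0-\Ent f_r).
\]
Hence, for fixed $b$, $C$ and $\Delta$, the block scan mixes in $O(m\log n)$ sweeps.
\end{theorem}

\noindent
Theorem~\ref{thm:shapes} follows from this and Fact~\ref{fact:at}. The hypothesis also holds, for all blocks, for pairwise systems on bounded-degree graphs that are spectrally independent, marginally bounded, and connected by single-site moves under every pinning \cite{CLV,BCC}. The hard-core model with fugacity bounded away from the tree uniqueness threshold, and below it, is an example. For single-site blocks the condition on the blocks is automatic, and we recover the $O(\log n)$ bound of \cite{BR}.

We follow the quantities $a_v$ from \eqref{eq:lsi} through the sweep. For $v\in\partial A$, let $Y_v$ be the set of neighbors of $v$ in $A$, and let
\[
d_v(A,f)=\big\|\sqrt{K_{A\setminus Y_v}f}-\sqrt{K_Af}\big\|_{L^2(\mu)} .
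\]

\begin{lemma}\label{lem:triangle}
If $v\in A$ then $a_v(K_Af)=0$. If $v\notin A\cup\partial A$ then $a_v(K_Af)\le a_v(f)$. If $v\in\partial A$ then $a_v(K_Af)\le a_v(f)+d_v(A,f)$.
\end{lemma}

\begin{lemma}\label{lem:split}
Under the hypotheses of Theorem~\ref{thm:general}, each block $A$ satisfies
\[
\sum_{v\in\partial A}d_v(A,f)^2\le4C\Delta^2b^{-\Delta-1}\Ent_Af .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Apply Lemma~\ref{lem:triangle} to the updates that follow the last update of $v$. This bounds $a_v(f_r)$ by the sum of $d_v(A_t,f_{t-1})$ over the times $t$ with $v\in\partial A_t$. There are at most $\Delta m$ such times. By \eqref{eq:lsi}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:split},
\[
\Ent f_r\le\frac{C\Delta m}{b}\sum_{t=1}^r\sum_{v\in\partial A_t}d_v(A_t,f_{t-1})^2\le4C^2\Delta^3b^{-\Delta-2}m\sum_{t=1}^r\Ent_{A_t}f_{t-1}.
\]
The last sum telescopes to $\Ent f_0-\Ent f_r$.
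\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:triangle}]
The number $a_v(f)$ is the distance from $\sqrt f$ to the range of $K_v$, that is, to the functions that do not depend on the spin at $v$. The first claim is then clear.

For the second, let $h=K_v\sqrt f$. Since $K_A$ commutes with $K_v$, the function $\sqrt{K_A(h^2)}$ is in the range of $K_v$. The triangle inequality under the conditional distribution on $A$ gives
\[
\Big(\sqrt{K_Af}-\sqrt{K_A(h^2)}\Big)^2\le K_A\big[(\sqrt f-h)^2\big].
\]
Taking expectations proves the claim.

For the third, $a_v(K_Af)\le a_v(K_{A\setminus Y_v}f)+d_v(A,f)$ by the triangle inequality. The second claim applies to $A\setminus Y_v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Both sides are averages over the configuration outside $A$, and both are homogeneous of degree one in $f$. So fix that configuration, let $\pi$ be the conditional distribution on $A$, and assume that $\nu=f\pi$ is a probability measure. For each configuration $y$ on $Y_v$ with $\pi(y)>0$, put $x_{v,y}=\nu(y)-\pi(y)$. Let $X=\sum_{v,y}x_{v,y}^2$. Since $\pi(y)\ge b^\Delta$, the left side is
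\[
\sum_{v,y}\Big(\sqrt{\nu(y)}-\sqrt{\pi(y)}\Big)^2\le\sum_{v,y}\frac{x_{v,y}^2}{\pi(y)}\le b^{-\Delta}X .
\]
It remains to show that $X\le4\kappa\Ent_\pi f$, where $\kappa=C\Delta^2/b$.

Let $\Psi(\omega)=\sum_{v,y}x_{v,y}\one(\omega_{Y_v}=y)$, so that $\nu(\Psi)-\pi(\Psi)=X$. Changing the spin at $u\in A$ changes $\Psi$ by at most
\[
o_u=2\sum_{v\in\partial A:\,v\sim u}\max_y|x_{v,y}|,
\]
and $\sum_uo_u^2\le4\Delta^2X$ by the Cauchy--Schwarz inequality. Recall that a random variable $g$ with an independent copy $g'$ has variance $\Ex[(g-g')_+^2]$. For $\theta>0$, the inequality \eqref{eq:lsi} for $\pi$ therefore gives
\[
\Ent_\pi(e^{\theta\Psi})\le\frac Cb\sum_u\frac{\theta^2o_u^2}{4}\,\pi(e^{\theta\Psi})\le\kappa\theta^2X\,\pi(e^{\theta\Psi}).
\]
Equivalently, $\theta^{-1}\log\pi(e^{\theta\Psi})$ has derivative at most $\kappa X$. Integrating, as in Herbst's argument, gives $\log\pi(e^{\theta(\Psi-\pi(\Psi))})\le\kappa\theta^2X$. The variational formula for relative entropy now yields $\theta X\le\Ent_\pi f+\kappa\theta^2X$. Take $\theta=1/(2\kappa)$.
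\end{proof}

\section{SSM and lazy block scans}\label{sec:lazy}

Throughout this section $\mu$ is a $b$-marginally bounded spin system without hard constraints that satisfies $\mathrm{AT}(C)$. Nothing is assumed about its conditional distributions. By Fact~\ref{fact:at}, this setting includes every lattice system with SSM on boxes.

\subsection{Random order and the proof of Theorem \ref{thm:main}}

Color $V$ with $\chi\le\Delta^2+1$ colors so that vertices at distance one or two in $G$ get different colors. Let $S_1,\dots,S_\chi$ be the color classes. Inequalities of the following kind were proved under SSM in \cite{CP,BCPSV} and under spectral independence in \cite{BCC}. We include a derivation because we need one for multi-spin interactions.

\begin{lemma}\label{lem:classes}
There is $C_1=C_1(b,C,\Delta)$ such that $\Ent f\le C_1\max_j\Ent_{S_j}f$ for all $f\ge0$.
\end{lemma}

\begin{proof}
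We first show that, for $i\ne j$,
\begin{equation}\label{eq:pair}
\Ent_{S_i\cup S_j}f\le b^{-2}(\Ent_{S_i}f+\Ent_{S_j}f).
\end{equation}
The components $D_1,D_2,\dots$ of the subgraph induced by $S_i\cup S_j$ have at most two vertices each. The conditional distribution on a component has all its atoms in $[b^2,1]$. Comparison with the uniform measure, by the perturbation argument of Holley and Stroock \cite{HS}, gives $\Ent_{D_k}\le b^{-2}(\Ent_{D_k\cap S_i}+\Ent_{D_k\cap S_j})$. Let $D_{<k}=D_1\cup\dots\cup D_{k-1}$. By \eqref{eq:separated},
\[
\Ent_{S_i\cup S_j}f=\sum_k\Ent_{D_k}(K_{D_{<k}}f)\le b^{-2}\sum_{l\in\{i,j\}}\sum_k\Ent_{D_k\cap S_l}(K_{D_{<k}\cap S_l}f).
\]
The inner sum equals $\Ent_{S_l}f$, which proves \eqref{eq:pair}.

Let $g_0=f$, $g_i=K_{S_i}g_{i-1}$ and $M_i=\max_j\Ent_{S_j}g_i$. By \eqref{eq:nested} and \eqref{eq:pair}, for $j\neq i$,
\[
\Ent_{S_j}g_i\le\Ent_{S_i\cup S_j}g_i\le\Ent_{S_i\cup S_j}g_{i-1}\le2b^{-2}M_{i-1},
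\]
while $\Ent_{S_i}g_i=0$. Hence
\[
\Ent g_0-\Ent g_\chi=\sum_i\Ent_{S_i}g_{i-1}\le\chi(2b^{-2})^\chi M_0 .
\]
The passage from $g_0$ to $g_\chi$ is a single-site sweep. By Theorem~\ref{thm:general}, the left side is at least a constant times $\Ent f$.
\end{proof}

\begin{cor}\label{cor:random}
Let $A_1,\dots,A_r$ cover $V$. Updating a uniformly random block at each step mixes in $O(r\log n)$ steps, and the block scan has relaxation time $O(r^2)$. If $r=2$, the block scan mixes in $O(\log n)$ sweeps.
\end{cor}

\begin{proof}
Partition each $S_j$ into subsets of the blocks. These subsets are separated, so Lemma~\ref{lem:classes}, \eqref{eq:nested} and \eqref{eq:separated} give
\begin{equation}\label{eq:bf}
\Ent f\le C_1\sum_{t=1}^r\Ent_{A_t}f .
\end{equation}
By convexity, a random update multiplies the entropy by at most $1-1/(C_1r)$. For $r=2$, apply \eqref{eq:bf} to $K_{A_1}f$. Its first term vanishes, so the second update contracts the entropy.

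For the relaxation time we use a standard argument (compare \cite{GM,KJQ}). Expanding \eqref{eq:bf} around $f=1$ gives $\Var g\le C_1\sum_t\|g-K_{A_t}g\|^2$. Put $g_0=g$ and $g_t=K_{A_t}g_{t-1}$. Since $g_t$ lies in the range of $K_{A_t}$,
\[
\|g-K_{A_t}g\|^2\le\|g-g_t\|^2\le r\sum_{k=1}^r\|g_k-g_{k-1}\|^2=r(\Var g-\Var g_r).
\]
So a sweep multiplies the variance by at most $1-1/(C_1r^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both models have SSM on boxes by Lemma~\ref{lem:ssm}. Apply Theorem~\ref{thm:schedules} to the six cyclic schedules. Each of the six scans is then at distance at least $1-2/n$ from $\mu$ after $\lfloor n^{1/7}/3\rfloor$ sweeps. Part (i) and the bound on the relaxation time follow from Fact~\ref{fact:at} and Corollary~\ref{cor:random} with $r=3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lazy}}

Fix $0<\varepsilon\le1/2$ and blocks $A_1,\dots,A_r$ that cover $V$ with overlap $m$. Given $f_0\ge0$, now let $f_t=P_{A_t}f_{t-1}$ and $e_t=\Ent_{A_t}f_{t-1}$. Theorem~\ref{thm:lazy} follows from the next lemma.

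\begin{lemma}\label{lem:levels}
For every independent set $S$ of $G$, we have $\Ent_Sf_0\le6\,\varepsilon^{-\Delta m}\sum_{t=1}^re_t$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lazy}]
By convexity, $\Ent f_{t-1}-\Ent f_t\ge(1-\varepsilon)e_t\ge e_t/2$. Lemmas~\ref{lem:classes} and~\ref{lem:levels} therefore give
\[
\Ent f_0\le12\,C_1\varepsilon^{-\Delta m}(\Ent f_0-\Ent f_r).
\]
So a sweep multiplies the entropy by at most $1-\varepsilon^{\Delta m}/(12C_1)$.
\end{proof}

The proof of Lemma~\ref{lem:levels} uses laziness through the first of the following two inequalities.

\begin{fact}\label{fact:lazy}
For all $U,A\subseteq V$ and $g\ge0$,
\[
\Ent_Ug\le\varepsilon^{-1}\Ent_U(P_Ag)+\Ent_Ag .
\]
If $U$ and $A$ are separated, then $\Ent_Ug\le\Ent_U(P_Ag)+\Ent_Ag$.
\end{fact}

\begin{proof}
We have $\Ent(P_Ag)\ge\Ent(K_AP_Ag)=\Ent(K_Ag)$. By convexity,
\[
\Ent(K_UP_Ag)\le\varepsilon\Ent(K_Ug)+(1-\varepsilon)\Ent(K_Ag).
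\]
Subtracting gives
\[
\Ent_U(P_Ag)\ge\varepsilon\big(\Ent(K_Ag)-\Ent(K_Ug)\big)=\varepsilon(\Ent_Ug-\Ent_Ag).
\]
In the separated case, use $\Ent(K_UP_Ag)=\Ent(P_AK_Ug)\le\Ent(K_Ug)$ instead.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:levels}]
For $v\in S$, let $t(v)$ be the first time $t$ with $v\in A_t$. For $0\le t\le r$ and $j\ge-1$, define
\[
U_t^j=\big\{v\in S:\ t(v)>t,\text{ and }v\in\partial A_k\text{ for at most $j$ values of $k$ with }t<k<t(v)\big\}.
\]
Then $U_t^{-1}=\emptyset$, $U_r^j=\emptyset$ and $U_0^{\Delta m}=S$. Put $E_t^j=\Ent_{U_t^j}f_t$.

Fix $t\ge1$ and $j\ge0$, and write $A=A_t$. Let
\[
X^j=U_t^j\setminus\partial A,\qquad Y^j=U_t^j\cap\partial A,\qquad Z=\{v\in S:t(v)=t\}.
\]
The set $X^j$ is separated from $A$ and contains $X^{j-1}$, and $Z\subseteq A$. Moreover, $U_{t-1}^j$ is the disjoint union of $X^j$, $Y^{j-1}$ and $Z$. Disjoint subsets of $S$ are separated, so \eqref{eq:separated} gives
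\begin{align*}
E_t^j&=\Ent_{X^j}f_t+y_t^j,\qquad\text{where }y_t^j=\Ent_{Y^j}(K_{X^j}f_t),\\
E_{t-1}^j&\le\Ent_{X^j}f_{t-1}+\Ent_{Y^{j-1}}(K_{X^{j-1}}f_{t-1})+\Ent_Zf_{t-1}.
\end{align*}

We bound the three terms in the second line. The first is at most $\Ent_{X^j}f_t+e_t$, by the separated case of Fact~\ref{fact:lazy}. For the second, apply the general case to $g=K_{X^{j-1}}f_{t-1}$. Here $P_Ag=K_{X^{j-1}}f_t$, and $\Ent_Ag\le e_t$ by \eqref{eq:separated}. So this term is at most $\varepsilon^{-1}y_t^{j-1}+e_t$. The third is at most $e_t$, by \eqref{eq:nested}. Altogether,
\[
E_{t-1}^j-E_t^j+y_t^j\le\varepsilon^{-1}y_t^{j-1}+3e_t .
\]

Sum over $t$, and write $y^j=\sum_ty_t^j$ and $\bar e=\sum_te_t$. Since $E_r^j=0$,
\[
E_0^j+y^j\le\varepsilon^{-1}y^{j-1}+3\bar e .
\]
All the terms are nonnegative and $y^{-1}=0$. By induction on $j$,
\[
E_0^j+y^j\le3\bar e\,(1+\varepsilon^{-1}+\dots+\varepsilon^{-j})\le6\,\varepsilon^{-j}\,\bar e .
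\]
Take $j=\Delta m$.
\end{proof}

\begin{remark}\label{rem:lazy}
Take the three disjoint blocks of Theorem~\ref{thm:main} for Model II, and list $A_1$ $m$ times, then $A_2$ $m$ times, then $A_3$ $m$ times. This list has overlap $m$. With probability at least $1-3t\varepsilon^m$, no group of $m$ updates is skipped entirely during the first $t$ lazy sweeps. In that case the chain performs $t$ sweeps of the ordinary scan. By Theorem~\ref{thm:schedules}, the lazy scan therefore has mixing time $\Omega(\min\{\varepsilon^{-m},n^{1/7}\})$.
\end{remark}

\end{document}
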